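\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\def\qed{\hfill $\Box$\medskip}
\def\pf{\noindent{\it Proof.}\ }
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\def\C{\mathbf{C}}
\def\R{\mathbf{R}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}

\title{Attainable States and Optimal Bounds for \\
Quantum Channels with a Finite Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

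\begin{document}
\maketitle

\begin{abstract}
We determine the states that can be obtained from a given $n\times n$ density
matrix using a $k$-dimensional environment in a fixed state. The key result is
that the partial traces of $nk\times nk$ Hermitian matrices with prescribed
eigenvalues are exactly the sums of $k^2$ Hermitian $n\times n$ matrices with
certain explicit spectra. Consequently, a transition between two states can be
performed with a maximally mixed environment of dimension $k$ if and only if it
can be performed by a mixture of $k^2$ unitary channels. Moreover, the reduced
state of the environment can then be left unchanged. For any fixed environment,
and also for mixtures of at most $m$ unitary channels, we find one output state
that is closest to a given target for every function satisfying the data
processing inequality, and one that is closest for every unitary similarity
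invariant norm.
\end{abstract}

\section{Introduction}

A basic task in quantum information and quantum control is to bring a state
$\rho_2$ close to a target $\rho_1$. Closeness is measured by a scalar function
$D$, for example the trace distance, the fidelity or the relative entropy:
\[
\tfrac12\tr|\rho-\sigma|,\qquad F(\rho,\sigma)=\tr|\sqrt\rho\sqrt\sigma|,\qquad
S(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma).
\]
Li, Pelejo and Wang \cite{source} found optimal bounds on
$D(\rho_1,\Phi(\rho_2))$ for several families of functions, with $\Phi$ ranging
over the unitary, mixed unitary, unital, or all channels. They proposed the
study of other sets of channels and of wider classes of functions. The first of
their sets uses no environment, and the other three put no limit on its size.
Here we treat environments of every fixed size.

Write $\cM_n$, $\cH_n$ and $\cD_n$ for the complex, Hermitian and density
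matrices of order $n$. On $\cM_n\otimes\cM_k$, the partial traces over the first
and second factors are $\tr_1$ and $\tr_2$. For $\beta\in\cD_k$, let $\cS(\beta)$
consist of the channels
\[
\rho\mapsto \tr_2\big(U(\rho\otimes\beta)U^\dagger\big),\qquad
U\in\cM_{nk}\hbox{ unitary}.
\]
If $\beta$ is pure, these are the channels with at most $k$ Kraus operators. If
$\beta=I_k/k$, they are the noisy operations with a bath of dimension $k$. Let
$\cS_m$ consist of the mixtures of at most $m$ unitary channels.

\begin{problem}\label{prob}
Let $\rho_1,\rho_2\in\cD_n$, and let $\cS$ be $\cS(\beta)$ or $\cS_m$. Describe
the states $\Phi(\rho_2)$ with $\Phi\in\cS$, and find one that is closest to
$\rho_1$.
\end{problem}

The first part asks for the possible partial traces of a matrix with given
eigenvalues. Daftuar and Hayden \cite{DH} described them by inequalities coming
from a map between the cohomology rings of two Grassmannians; see also
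\cite{Kl2}. Li, Poon and Wang \cite{LPW} sought explicit conditions. They showed
that one majorization relation suffices if $k\ge n$, treated $(n,k)=(3,2)$, and
left the general case $k<n$ open. For noisy operations, Boes, Wilming, Gallego
and Eisert \cite{BWGE}, improving on \cite{SM}, proved that $m=n$ and
$k=\lceil\sqrt n\,\rceil$ are the least sizes for which $\cS_m$ and $\cS(I_k/k)$
perform \emph{all} transitions allowed by majorization. This does not determine
the cost of an individual transition. For the second part, besides
\cite{source}, there are formulas for particular divergences on unitary orbits
(see \cite{NNL} and its references) and for norms under a rank constraint
\cite{LPW}, as well as iterative methods for convex optimization on moment
polytopes \cite{DSW}.

In Section 2 we show that, for all $n$ and $k$, the partial trace problem is an
instance of Horn's problem on sums of $n\times n$ Hermitian matrices. It follows
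that $\cS(I_k/k)$ and $\cS_{k^2}$ perform the same transitions. Thus one
maximally mixed qubit is worth exactly two random bits for each pair of states.
We also show that restoring the reduced state of such a bath costs nothing,
which gives a positivity criterion for a family of stretched Kronecker
coefficients. In Section 3 we solve the second part of Problem \ref{prob} for all
Schur-convex functions of $\rho_1-\Phi(\rho_2)$, and for all functions satisfying
the data processing inequality. The longer proofs are in Sections 4 and 5, and
Section 6 contains further remarks.

For $A\in\cH_n$, let $\lambda(A)$ list the eigenvalues in descending order, and
let $\cU(A)$ be the unitary similarity orbit. Majorization is denoted by $\prec$;
see \cite{MOA}. Put $[n]=\{1,\dots,n\}$ and $x(J)=\sum_{j\in J}x_j$. The Schur
functions $s_\mu$ are orthonormal for the usual inner product on symmetric
functions. For $J=\{j_1<\dots<j_r\}$, put $\mu(J)=(j_r-r,\dots,j_1-1)$ and
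$s_J=s_{\mu(J)}$. A tuple $(J_1,\dots,J_m;K)$ of subsets of $[n]$ of equal size is
a \emph{Horn tuple} if $\langle s_{J_1}\cdots s_{J_m},s_K\rangle>0$. We will use
the solution of Horn's problem by Klyachko \cite{Kl1} and Knutson and Tao
\cite{KT}; see the survey \cite{Ful}.

\begin{lemma}\label{horn}
Let $\alpha^1,\dots,\alpha^m,\gamma\in\R^n$ have descending entries. There are
$A_i\in\cH_n$ with $\lambda(A_i)=\alpha^i$ and $\lambda(\sum_iA_i)=\gamma$ if and
only if $\gamma([n])=\sum_i\alpha^i([n])$ and
\[
\gamma(K)\le\alpha^1(J_1)+\dots+\alpha^m(J_m)
\quad\hbox{for every Horn tuple }(J_1,\dots,J_m;K).
\]
In particular, such $(\alpha^1,\dots,\alpha^m,\gamma)$ form a convex cone. If the
vectors are partitions, the conditions hold if and only if
$\langle s_{\alpha^1}\cdots s_{\alpha^m},s_\gamma\rangle>0$.
\end{lemma}

\section{Attainable states}

Given $\omega=(\omega_1\ge\dots\ge\omega_{nk})$, split it into the $k$ interlacing
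vectors
\[
\omega^{[j]}=(\omega_j,\omega_{k+j},\dots,\omega_{(n-1)k+j})\in\R^n,
\qquad j=1,\dots,k.
\]

\begin{theorem}\label{main}
Let $\omega\in\R^{nk}$ have descending entries, and let $\sigma\in\cH_n$. The
following are equivalent.
\begin{itemize}
\item[{\rm (a)}] $\sigma=\tr_2W$ for some $W\in\cH_{nk}$ with $\lambda(W)=\omega$.
\item[{\rm (b)}] $k\sigma=\sum_{i,j=1}^kX_{ij}$ for some $X_{ij}\in\cH_n$ with
$\lambda(X_{ij})=\omega^{[j]}$.
\item[{\rm (c)}] $\tr\sigma=\omega([nk])$, and
$k\,\lambda(\sigma)(K)\le\sum_{i,j=1}^k\omega^{[j]}(J_{ij})$ for every Horn tuple
$(J_{11},\dots,J_{kk};K)$ of subsets of $[n]$.
\end{itemize}
\end{theorem}

With $\omega=\lambda(\rho_2\otimes\beta)$, this describes
$\{\Phi(\rho_2):\Phi\in\cS(\beta)\}$ for every $\beta$. For instance, if $n=3$ and
$k=2$, then $2\sigma$ is a sum of two matrices with eigenvalues
$\omega_1,\omega_3,\omega_5$ and two with eigenvalues $\omega_2,\omega_4,\omega_6$.
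Weyl's inequalities give $\lambda_3(\sigma)\le\omega_2+\omega_3$ and
$\lambda_1(\sigma)\ge\omega_4+\omega_5$. These are the two conditions in
\cite[Theorem 4.5]{LPW} that go beyond majorization.

In general, prescribing the other partial trace imposes new conditions. For
example, the two reduced states of a pure state have the same rank. Under a
divisibility assumption, a scalar partial trace imposes none.

\begin{theorem}\label{cat}
Suppose the conditions of Theorem {\rm\ref{main}} hold and $k=k'k''$, where $k'$
divides the multiplicity of every entry of $\omega$, and $k''$ divides the
multiplicity of every eigenvalue of $\sigma$. Then $W$ in {\rm (a)} can be chosen
so that $\tr_1W$ is a multiple of $I_k$.
\end{theorem}

Both theorems are proved in Section 4. They yield the following form of
\cite[Lemma 1.2]{source} for a limited amount of noise.

\begin{theorem}\label{noisy}
Let $\rho,\sigma\in\cD_n$ and $m\ge1$. The following are equivalent.
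\begin{enumerate}
\item[{\rm 1.}] $\sigma=\Phi(\rho)$ for some $\Phi\in\cS_m$.
\item[{\rm 2.}] $\sigma=\frac1m\sum_{j=1}^mU_j\rho U_j^\dagger$ for some unitary
$U_1,\dots,U_m$.
\item[{\rm 3.}] $m\,\lambda(\sigma)(K)\le\sum_{j=1}^m\lambda(\rho)(J_j)$ for every
Horn tuple $(J_1,\dots,J_m;K)$.
\end{enumerate}
If $m=k^2$, they are also equivalent to each of the following.
\begin{enumerate}
\item[{\rm 4.}] $\sigma=\Phi(\rho)$ for some $\Phi\in\cS(I_k/k)$.
\item[{\rm 5.}] For some unitary $U$, the reduced states of
$U(\rho\otimes I_k/k)U^\dagger$ are $\sigma$ and $I_k/k$.
\end{enumerate}
\end{theorem}

\pf If 1 holds with weights $p_j$, then
$(p_1\lambda(\rho),\dots,p_m\lambda(\rho),\lambda(\sigma))$ lies in the cone of
Lemma \ref{horn}. Averaging over the cyclic shifts of the weights gives 2. The
converse is clear, and 2 is equivalent to 3 by the same lemma. If
$\omega=\lambda(\rho\otimes I_k/k)$, then $\omega^{[j]}=\lambda(\rho)/k$ for all
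$j$. So 2 and 4 are equivalent by Theorem \ref{main}, and 4 and 5 are equivalent
by Theorem \ref{cat} with $k'=k$ and $k''=1$.
\qed

Thus, if a transition requires exactly $m$ unitaries, the smallest maximally
mixed bath performing it has dimension $\lceil\sqrt m\,\rceil$. The case $m=n$ is
the bound of \cite{BWGE}. In condition 5 the system and the bath may end up
correlated. Note also that the theorem concerns transitions, not channels: a
noisy operation need not be mixed unitary at all \cite{HM}.

Without size restrictions, unital and mixed unitary channels perform the same
transitions. The next example shows that a bound on the number of Kraus
operators of a unital channel gives no dimension-free bound on $m$.

\begin{example}\label{three}\rm
Let $n=2r+1$. Let $B$ be the $(r+1)\times r$ matrix whose nonzero entries are
$B_{jj}=1-\frac j{r+1}$ and $B_{j+1,j}=\frac j{r+1}$. The matrix
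\[
T=\begin{pmatrix}B&\frac1{r+1}I_{r+1}\\0&B^t\end{pmatrix}
\]
is doubly stochastic and is supported on three diagonals. The entrywise square
roots of these three parts are the Kraus operators of a unital channel with
$\diag(x)\mapsto\diag(Tx)$. It sends $P_r/r$ to $P_{r+1}/(r+1)$, where
$P_j=I_j\oplus0_{n-j}$. Suppose a mixture of $m$ unitary channels with weights
$p_j>0$ does the same. Then $U_jP_rU_j^\dagger\le P_{r+1}$, and
\[
\sum_{j=1}^mp_j\big(P_{r+1}-U_jP_rU_j^\dagger\big)=\frac1{r+1}P_{r+1}.
\]
Each summand has rank one, so $m\ge r+1$.
\end{example}

Let $g$ denote the Kronecker coefficient. For three partitions of the same
integer, $g(N\mu,N\nu,N\delta)>0$ for some $N\ge1$ if and only if, after
normalization, they are the spectra of a bipartite state and of its two reduced
states \cite{CHM,Kl2}. Conditions 2 and 5 of Theorem \ref{noisy}, with $n$ large
enough, and the last part of Lemma \ref{horn} therefore give the following.

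\begin{corollary}
Let $\alpha$ be a partition of $\ell\ge1$, and let $\tilde\alpha$ be obtained by
replacing each box of its diagram by a $k\times k$ square. Let $\nu$ be a
partition of $k^2\ell$, and let $\delta$ have $k$ parts equal to $k\ell$. Then
$g(N\tilde\alpha,N\nu,N\delta)>0$ for some $N\ge1$ if and only if $s_\nu$ occurs in
$(s_\alpha)^{k^2}$.
\end{corollary}

When $\alpha$ has one row, this is the nonvanishing theorem of B\"urgisser,
Christandl and Ikenmeyer \cite{BCI} for two equal rectangles.

\section{Schur-convex functions, fidelity, and other functions}

Let $\cS$ be $\cS(\beta)$ or $\cS_m$, and put
\[
\cR=\{\Phi(\rho_2):\Phi\in\cS\},\qquad \Delta=\{\lambda(\sigma):\sigma\in\cR\},
\qquad h(K)=\max_{x\in\Delta}x(K)\quad(K\subseteq[n]).
\]
By Section 2, $\Delta$ is a convex polytope with known inequalities, so each
$h(K)$ is the value of a linear program. Since $\cR$ is invariant under unitary
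similarity, we assume that $\rho_1=\diag(a)$ with $a=\lambda(\rho_1)$.

Let $c=\lambda(\rho_2)$ if $\cS=\cS_m$, and let $c=\omega^{[1]}+\dots+\omega^{[k]}$
with $\omega=\lambda(\rho_2\otimes\beta)$ if $\cS=\cS(\beta)$. By Theorem
\ref{main} and Ky Fan's relation $\lambda(A+B)\prec\lambda(A)+\lambda(B)$, the
vector $c$ lies in $\Delta$ and majorizes every element of $\Delta$. Put
$\sigma^\sharp=\diag(c_n,\dots,c_1)\in\cR$.

The closest states are produced by one algorithm, which depends on a vector
$v\in\R^n$ with positive entries.

\medskip\noindent
{\bf Algorithm for the vector $d=(d_1,\dots,d_n)$.}

\smallskip\noindent
Step 0. Set $J=\emptyset$.

\smallskip\noindent
Step 1. Among the sets $K$ with $J\subsetneq K\subseteq[n]$, take the largest one
that minimizes
\[
t=\frac{h(K)-h(J)-a(K\setminus J)}{v(K\setminus J)}.
\]
Step 2. Set $d_j=a_j+tv_j$ for $j\in K\setminus J$. Stop if $K=[n]$. Otherwise
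replace $J$ by $K$ and return to Step 1.

\medskip
The proofs in Section 5 show that the largest minimizer exists. The procedure
has the form of Fujishige's construction of the lexicographically optimal base
of a polymatroid \cite{Fuj}, but we will not need $h$ to be submodular.

\begin{theorem}\label{add}
Let $d$ be the output for $v=(1,\dots,1)$, and let $\sigma_*=\diag(d)$. Then
$\sigma_*\in\cR$, and
\[
\lambda(\rho_1-\sigma_*)\prec\lambda(\rho_1-\sigma)\prec\lambda(\rho_1-\sigma^\sharp)
\quad\hbox{for all }\sigma\in\cR.
\]
Hence, if $D(\rho,\sigma)=f(\lambda(\rho-\sigma))$ with $f$ Schur-convex, and in
particular if $D(\rho,\sigma)$ is a unitary similarity invariant norm of
$\rho-\sigma$, then
\[
\min_{\Phi\in\cS}D(\rho_1,\Phi(\rho_2))=D(\rho_1,\sigma_*),\qquad
\max_{\Phi\in\cS}D(\rho_1,\Phi(\rho_2))=D(\rho_1,\sigma^\sharp).
\]
\end{theorem}

A function $D:\cD_n\times\cD_n\to\R\cup\{\infty\}$ satisfies the \emph{data
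processing inequality} if $D(\Gamma(\rho),\Gamma(\sigma))\le D(\rho,\sigma)$ for
every channel $\Gamma$ on $\cM_n$. Examples are $-F$ and the relative entropy. No
convexity or continuity is assumed.

\begin{theorem}\label{mult}
If $a_n>0$, let $d$ be the output for $v=a$. If $a_n=0$, let $d$ be any limit
point, as $\varepsilon\downarrow0$, of the corresponding outputs for the targets
$(1-\varepsilon)\rho_1+\varepsilon I_n/n$. Then $\sigma_*=\diag(d)$ lies in $\cR$,
and for each $\sigma\in\cR$ there is a channel $\Gamma$ with
\[
\Gamma(\rho_1)=\rho_1,\qquad\Gamma(\sigma)=\sigma_*.
\]
Hence $\min_{\Phi\in\cS}D(\rho_1,\Phi(\rho_2))=D(\rho_1,\sigma_*)$ for every $D$
satisfying the data processing inequality. In particular,
\[
\max_{\Phi\in\cS}F(\rho_1,\Phi(\rho_2))=\sum_{j=1}^n\sqrt{a_jd_j},\qquad
\min_{\Phi\in\cS}S(\rho_1\|\Phi(\rho_2))=\sum_{a_j>0}a_j\log\frac{a_j}{d_j}.
\]
\end{theorem}

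The opposite bounds for these two functions are attained at $\sigma^\sharp$. This
follows from \cite[Theorem 3.2]{source}, because each state in $\cR$ is the image
of $\sigma^\sharp$ under a unital channel.

For $\cS=\cS_n$, the set $\cR$ consists of all images of $\rho_2$ under unital
channels, and we recover the bounds in \cite[Theorems 2.2 and 3.3]{source}. There
the indices are grouped into consecutive blocks. With less noise this need not
be so.

\begin{example}\rm
Let $\rho_1=\frac1{20}\diag(10,5,3,2)$, $\rho_2=\frac12\diag(1,1,0,0)$ and
$\cS=\cS_2$. By the canonical form of a pair of projections,
\[
\Delta=\{x:\ x_1\ge\dots\ge x_4\ge0,\ x_1+x_4=x_2+x_3=1/2\}.
\]
For both choices of $v$, Step 1 selects $K=\{1,4\}$ and then $K=[4]$. We get
\[
d=\tfrac1{20}(9,6,4,1)\ \hbox{ for }v=(1,1,1,1),\qquad
d=\tfrac1{48}(20,15,9,4)\ \hbox{ for }v=a.
\]
The least trace distance is $0.1$, the largest fidelity is
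$\sqrt{0.3}+\sqrt{0.2}$, and the least relative entropy is
$0.6\log1.2+0.4\log0.8$. A unital channel can reach $\rho_1$ exactly.
\end{example}

\section{Proof of Theorems \ref{main} and \ref{cat}}

We first show that a minimizer of a norm gives a transversal intersection of
Schubert varieties, and that such an intersection persists for all positions of
the eigenvectors. These ideas come from Kirwan's study of the norm of a moment
map \cite{Kir} and from the tangent space arguments of Schofield \cite{Sch} and
Belkale \cite{Bel}. We prove the versions that we need.

Let $\cA$ be a direct sum of full matrix algebras, with group of invertible
elements $G$. Let $\pi_j:G\to GL_{N_j}(\C)$ be finitely many polynomial
representations with $\pi_j(g^\dagger)=\pi_j(g)^\dagger$. Let
$L_j:\cA\to\cM_{N_j}$ be the derivative of $\pi_j$ at the identity, and let $L_j^*$
be its adjoint for the trace inner products. The associated norm is
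$\|\cdot\|_2$. For a tuple $W=(W_j)$ with $W_j\in\cH_{N_j}$, put
\[
M(W)=\sum_jL_j^*(W_j),\qquad \cX=\prod_j\cU(W_j).
\]
Only two cases will be used.
\begin{itemize}
\item[(I)] $\cA=\cM_n$ and $\pi_j(g)=g\otimes I_{k_j}$. Then
$L_j(A)=A\otimes I_{k_j}$ and $M(W)=\sum_j\tr_2W_j$.
\item[(II)] $\cA=\cM_n\oplus\cM_k$, $\pi_1(g\oplus g')=g\otimes g'$ and
$\pi_2(g\oplus g')=g$. Then $M(W)=(\tr_2W_1+W_2)\oplus\tr_1W_1$.
\end{itemize}

For $A\in\cH_N$, let $F_t(A)$ be the span of the eigenvectors with eigenvalues at
least $t$. Sending a matrix to its flag $(F_t)_t$ identifies $\cU(A)$ with a flag
variety. This is an irreducible smooth projective variety on which $GL_N(\C)$
acts, and unitary matrices act by similarity. So $G$ acts on $\cX$ through the
$\pi_j$.

Likewise, for Hermitian $H\in\cA$, the orbit $\cY$ of $H$ under the unitary group
of $\cA$ is a product of flag varieties, on which $G$ acts transitively. The map
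$L_j:\cY\to\cU(L_jH)$ is $G$-equivariant, and hence is a morphism. Indeed, it is
equivariant for unitary elements. Moreover, the stabilizer of $H$ consists of
those $g$ for which $e^{-\tau H}ge^{\tau H}$ stays bounded as $\tau\to+\infty$, so
$\pi_j$ maps it into the stabilizer of $L_jH$.

Suppose $L_jH$ commutes with $W_j$. Take an orthonormal basis $(e_p)$ with
$(L_jH)e_p=\eta_pe_p$ and $W_je_p=w_pe_p$, and put
\[
\cT_j=\spn\{e_qe_p^\dagger:\ \eta_q<\eta_p,\ w_q<w_p\}.
\]
We call $(W,H)$ \emph{transversal} if $L_jH$ commutes with $W_j$ for all $j$, and
the complex linear map
\begin{equation}\label{inj}
\bigoplus_j\cT_j\to\cA,\qquad (Y_j)\mapsto\sum_jL_j^*(Y_j)
\end{equation}
is injective.

\begin{lemma}\label{min}
If $W$ minimizes $\|M(\cdot)\|_2$ on $\cX$ and $H=M(W)$, then $(W,H)$ is
transversal.
\end{lemma}

\pf For $W'\in\cX$,
\begin{equation}\label{expand}
\|M(W')\|_2^2-\|H\|_2^2=2\sum_j\tr (L_jH)(W_j'-W_j)+\|M(W')-H\|_2^2.
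\end{equation}
Consider curves $W_j(\tau)=e^{\tau X_j}W_je^{-\tau X_j}$ with $X_j$
skew-Hermitian. The first derivative of (\ref{expand}) vanishes for all $X_j$, so
$L_jH$ commutes with $W_j$.

Given $Y_j=\sum y_{qp}e_qe_p^\dagger\in\cT_j$, choose
\[
X_j=\sum\frac{y_{qp}e_qe_p^\dagger-\overline{y_{qp}}\,e_pe_q^\dagger}{w_p-w_q},
\]
where the sums run over the pairs defining $\cT_j$. Expanding the exponentials
gives, for any real function $f$,
\begin{align}
W_j(\tau)&=W_j+\tau(Y_j+Y_j^\dagger)+O(\tau^2),\label{first}\\
\tr f(L_jH)(W_j(\tau)-W_j)&=-\tau^2\sum\frac{f(\eta_p)-f(\eta_q)}{w_p-w_q}
\,|y_{qp}|^2+O(\tau^3).\label{second}
\end{align}
If $\sum_jL_j^*(Y_j)=0$, the last term of (\ref{expand}) is $O(\tau^4)$ by
(\ref{first}). If also some $Y_j\ne0$, then (\ref{second}) with $f(x)=x$ makes
(\ref{expand}) negative for small $\tau\neq0$. This contradicts minimality.
\qed

\begin{lemma}\label{meet}
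Let $(W,H)$ be transversal. Let $\cZ$ be the set of $(W',H')\in\cX\times\cY$ with
\begin{equation}\label{dims}
\dim\big(F_s(L_jH')\cap F_t(W_j')\big)\ge\dim\big(F_s(L_jH)\cap F_t(W_j)\big)
\quad\hbox{for all }j,s,t.
\end{equation}
\begin{itemize}
\item[{\rm (a)}] $\cZ$ is Zariski closed, $G$-invariant, and smooth at $(W,H)$.
The projection $\cZ\to\cX$ is a submersion at this point, and is surjective.
\item[{\rm (b)}] If $(W',H')\in\cZ$ and $f$ is nondecreasing, then
$\tr f(L_jH')W_j'\ge\tr f(L_jH)W_j$ for all $j$. In particular,
$\tr H'M(W')\ge\tr HM(W)$.
\end{itemize}
\end{lemma}

\pf (a) The conditions (\ref{dims}) are closed and $G$-invariant. Let
$Q_j\subseteq GL_{N_j}(\C)$ be the stabilizer of the flag of $L_jH$. By the Bruhat
decomposition, its orbits on $\cU(W_j)$ are classified by the dimensions of the
intersections with that flag. Hence the open subset of $\cZ$ on which equality
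holds throughout (\ref{dims}) is a homogeneous bundle over $\cY$ with fiber
$\prod_jQ_j\cdot W_j$. So it is smooth.

The Lie algebra of $Q_j$ is spanned by the $e_qe_p^\dagger$ with
$\eta_q\ge\eta_p$. That of the stabilizer of the flag of $W_j$ is spanned by those
with $w_q\ge w_p$. Thus the normal space to $Q_j\cdot W_j$ at $W_j$ is identified
with $\cT_j$. Under the action of $G$, an element $A\in\cA$ moves $W$ in the normal
direction whose $j$th component is the orthogonal projection of $L_j(A)$ onto
$\cT_j$. This map $\cA\to\bigoplus_j\cT_j$ is the adjoint of (\ref{inj}), so it is
onto. Therefore $\cZ\to\cX$ is a submersion at $(W,H)$. Its image contains a
Euclidean neighborhood of $W$, and is Zariski closed because $\cZ$ is projective.
As $\cX$ is irreducible, the image is $\cX$.

(b) Up to multiples of the identity, $f(L_jH')$ and $W_j'$ are nonnegative
combinations of the projections onto the spaces $F_s(L_jH')$ and $F_t(W_j')$,
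respectively. The coefficients and the ranks do not depend on $(W',H')$. For
orthogonal projections $P$ and $P'$, the number $\tr PP'$ is at least the
dimension of the intersection of their ranges, with equality if they commute.
Now apply (\ref{dims}).
\qed

Transversality survives tensoring with an identity matrix. This lets us cancel
such a factor.

\begin{lemma}\label{cancel}
Suppose $\widehat W$ is Hermitian on $\C^{n\ell}\otimes\C^k$, its eigenvalues are
the entries of $\omega$ each repeated $\ell$ times, and its partial trace over
$\C^k$ is $\sigma\otimes I_\ell$. Then condition {\rm (a)} of Theorem
{\rm\ref{main}} holds.
\end{lemma}

\pf Choose $W_1$ with $\lambda(W_1)=\omega$ and $W_2\in\cU(-\sigma)$ to minimize
the norm of $H=\tr_2W_1+W_2$. By Lemma \ref{min}, $(W,H)$ is transversal in case
(I). The pair $((I_\ell\otimes W_1,I_\ell\otimes W_2),I_\ell\otimes H)$ is then
transversal for $\cA=\cM_{n\ell}$, because the map (\ref{inj}) is replaced by its
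tensor product with the identity map on $\cM_\ell$. The tuple
$W'=(\widehat W,-\sigma\otimes I_\ell)$ lies in the new product of orbits, and
$M(W')=0$. Lemma \ref{meet} gives $0\ge\ell\tr H^2$. So $H=0$ and
$\tr_2W_1\in\cU(\sigma)$. Conjugating $W_1$ by a suitable $U\otimes I_k$ finishes
the proof.
\qed

Recall that the Weyl matrices of order $k$ are the $k^2$ products $V_{ij}$ of the
$i$th power of the cyclic shift and the $j$th power of
$\diag(1,\zeta,\dots,\zeta^{k-1})$, where $\zeta$ is a primitive $k$th root of
unity. They are unitary, commute up to scalars, and form an orthogonal basis of
$\cM_k$. Consequently $\sum_{i,j}V_{ij}AV_{ij}^\dagger=k(\tr A)I_k$.

\medskip\noindent
{\bf Proof of Theorem \ref{main}.}
Conditions (b) and (c) are equivalent by Lemma \ref{horn}.

(b) $\Rightarrow$ (a). As in superdense coding \cite{BW}, the vectors
$k^{-1/2}\sum_pe_p\otimes V_{ij}e_p$ form an orthonormal basis of
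$\C^k\otimes\C^k$. The projections $P_{ij}$ onto them have partial traces $I_k/k$.
The eigenvalues of
\[
\widehat W=\sum_{i,j=1}^kX_{ij}\otimes P_{ij}
\]
are the entries of $\omega$, each repeated $k$ times. Its partial trace over the
last factor is $\sum_{i,j}X_{ij}\otimes I_k/k=\sigma\otimes I_k$. Apply Lemma
\ref{cancel} with $\ell=k$.

(a) $\Rightarrow$ (c). The trace condition is clear. We will apply Lemma
\ref{horn} to the identity
\begin{equation}\label{twirl}
k\,\sigma\otimes I_k=\sum_{i,j=1}^k(I_n\otimes V_{ij})W(I_n\otimes V_{ij})^\dagger.
\end{equation}
Following an idea of Fomin, Fulton, Li and Poon \cite[Lemma 1.18]{FFLP}, we
interlace index sets. Given a Horn tuple $(J_{11},\dots,J_{kk};K)$ of $r$-element
subsets of $[n]$, define $rk$-element subsets of $[nk]$ by
\[
\tilde J_i=\{k(t-1)+j:\ j\in[k],\ t\in J_{ij}\},\qquad
\tilde K=\{k(t-1)+j:\ j\in[k],\ t\in K\}.
\]
Let $\psi$ be the map $f(x_1,x_2,\dots)\mapsto f(x_1^k,x_2^k,\dots)$ on symmetric
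functions, and let $\varphi$ be its adjoint. We use two classical facts.

First, $\varphi$ is a ring homomorphism, and Littlewood's formula states that
$\varphi(s_\mu)=\pm s_{\mu^1}\cdots s_{\mu^k}$ if $\mu$ has empty $k$-core and
$k$-quotient $(\mu^1,\dots,\mu^k)$; see \cite{LLT}. The set $\tilde J_i$ has $r$
elements in each residue class modulo $k$. So $\mu(\tilde J_i)$ has empty
$k$-core, and its $k$-quotient is $(\mu(J_{i1}),\dots,\mu(J_{ik}))$. The same
applies to $\tilde K$. With $u=\prod_is_{\tilde J_i}$, we obtain
\[
\varphi(u)=\pm\prod_{i,j}s_{J_{ij}},\qquad\varphi(s_{\tilde K})=\pm (s_K)^k.
\]
Second, $|\langle\psi f,f'\rangle|\le\langle f^k,f'\rangle$ whenever $f$ and $f'$
are sums of Schur functions. Indeed, let $f$ and $f'$ be the characters of
polynomial representations $E$ and $E'$ of $GL_N(\C)$, with $N$ large. Then
$\langle f^k,f'\rangle$ is the dimension of ${\rm Hom}_{GL_N}(E',E^{\otimes k})$,
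and $\langle\psi f,f'\rangle$ is the trace of the cyclic permutation of the
factors on this space.

Using each fact twice, we get
\[
\langle u^k,s_{\tilde K}\rangle\ \ge\ |\langle\psi u,s_{\tilde K}\rangle|
\ =\ \langle u,(s_K)^k\rangle\ \ge\ |\langle u,\psi s_K\rangle|
\ =\ \Big\langle\prod_{i,j}s_{J_{ij}},s_K\Big\rangle\ >\ 0.
\]
So $\tilde J_1,\dots,\tilde J_k$, each taken $k$ times, form a Horn tuple together
with $\tilde K$. The corresponding inequality for (\ref{twirl}) is
\[
k^2\lambda(\sigma)(K)\le k\sum_i\omega(\tilde J_i)=k\sum_{i,j}\omega^{[j]}(J_{ij}),
\]
which proves (c).
\qed

\noindent
{\bf Proof of Theorem \ref{cat}.}
After subtracting scalar matrices, we may assume that $\tr\sigma=\omega([nk])=0$.
Work in case (II), with $\lambda(W_1)=\omega$ and $W_2\in\cU(-\sigma)$. Let $W$
minimize $\|M(\cdot)\|_2$, and write $H=M(W)=H_1\oplus H_2$. It suffices to prove
that $H=0$. By Lemma \ref{min}, we may apply Lemma \ref{meet}.

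\medskip\noindent
{\bf Assertion 1.} There is a $G$-equivariant rational map $\cX\dashrightarrow\cY$.

If $(W,H')\in\cZ$, then $\tr H'H\ge\tr H^2$. Since $\|H'\|_2=\|H\|_2$, this forces
$H'=H$. So the fiber of $\cZ\to\cX$ over $W$ is one point. The projection is a
submersion there, hence a local biholomorphism. As $\cZ$ is compact, all fibers
over a Euclidean neighborhood of $W$ are single points. The irreducible
component $\cZ_0$ of $\cZ$ through $(W,H)$ therefore maps onto $\cX$ with degree
one, that is, birationally. It is $G$-invariant because $G$ is connected. Compose
the inverse of $\cZ_0\to\cX$ with the projection to $\cY$.

\medskip\noindent
{\bf Assertion 2.} $H_2=0$.

Suppose not. Since $\tr H_2=0$, the eigenspace of the largest eigenvalue of $H_2$
has dimension $r$ with $0<r<k$. Assertion 1 gives an equivariant rational map
$\theta$ from $\cX$ to the Grassmannian of $r$-dimensional subspaces of $\C^k$. We
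obtain a contradiction from a special case of the fixed point principle of
Koll\'ar and Szab\'o \cite[Appendix]{RY}, which we verify directly.

Write $\C^n=\C^{n/k''}\otimes\C^{k''}$ and $\C^k=\C^{k''}\otimes\C^{k'}$. Consider
the elements
\[
\gamma=(I\otimes\overline V)\oplus(V\otimes V')\in G,
\]
where $V$ and $V'$ are Weyl matrices of orders $k''$ and $k'$. The matrices
$I\otimes\overline V\otimes V$ commute with each other. By the hypothesis on
multiplicities, $\cX$ contains a point $W^\circ=(A\otimes I_{k'},B\otimes I_{k''})$
with $A$ diagonal in a common orthonormal eigenbasis of these matrices. Then
$W_j^\circ$ commutes with every $\pi_j(\gamma)$.

Use the standard affine chart $(Z_j)\mapsto((I+Z_j)\cdot W_j^\circ)$ of $\cX$, where
$Z_j$ is strictly block lower triangular with respect to the eigenspaces of
$W_j^\circ$. In this chart $\gamma$ acts by
$Z_j\mapsto\pi_j(\gamma)Z_j\pi_j(\gamma)^\dagger$. These linear maps are unitary,
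and they commute because Weyl matrices commute up to scalars. Choose
coordinates $z$ in which all of them are diagonal.

In Pl\"ucker coordinates, $\theta$ is given by a nonzero polynomial
$f(z)=\sum_\alpha z^\alpha f_\alpha$ with values in $\bigwedge^r\C^k$. Let $z^\nu$
be its lexicographically largest monomial. The vector $f(z)$ satisfies the
quadratic Pl\"ucker relations identically. Taking the coefficient of $z^{2\nu}$
shows that $f_\nu$ satisfies them, so $f_\nu$ represents an $r$-dimensional
subspace $E$. By equivariance, all $2\times2$ minors of the matrix with columns
$f(\gamma z)$ and $\bigwedge^r(V\otimes V')f(z)$ vanish identically. Since $\gamma$
only multiplies each monomial by a nonzero scalar, the coefficient of $z^{2\nu}$
shows that $(V\otimes V')E=E$. But the matrices $V\otimes V'$ span $\cM_k$. This
contradiction proves Assertion 2.

\medskip
By condition (a) of Theorem \ref{main}, some $W'\in\cX$ has $\tr_2W_1'+W_2'=0$.
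Choose $H'$ with $(W',H')\in\cZ$. Its second summand is zero by Assertion 2. Hence
$0=\tr H'M(W')\ge\tr H^2$, and $H=0$.
\qed

\section{Proof of Theorems \ref{add} and \ref{mult}}

We work in case (I). The set $\cR$ consists of the sums $\sum_{j\ge1}\tr_2W_j$,
where the $W_j$ range over fixed orbits of positive semidefinite matrices. For
$\cS(\beta)$ there is one term, with $W_1\in\cU(\rho_2\otimes\beta)$. For $\cS_m$,
Theorem \ref{noisy} gives $m$ terms, with $k_j=1$ and $W_j\in\cU(\rho_2/m)$. Add a
term $W_0\in\cU(-\rho_1)$ with $k_0=1$.

For Theorem \ref{mult} we need a different function to minimize. Suppose $\rho_1$
is positive definite. For $W\in\cX$, write $\rho=-W_0$ and
$\sigma=\sum_{j\ge1}\tr_2W_j$, and put
\[
\chi(W)=\max_{A\in\cH_n}\tr(2A\sigma-A^2\rho).
\]
Up to an additive constant, this is the Bures $\chi^2$-divergence. The maximum is
attained at the unique $H$ with $H\rho+\rho H=2\sigma$, so $\chi$ is continuous.
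Testing this equation on eigenvectors of $H$ shows that $H\ge0$.

\begin{lemma}\label{chi}
If $W$ minimizes $\chi$ on $\cX$ and $H$ is as above, then $(W,H)$ is transversal
and $\sigma=H\rho$.
\end{lemma}

\pf Define linear maps
\[
\Lambda(W')=\tr H^2W_0'+2\sum_{j\ge1}\tr(L_jH)W_j',\qquad
R(W')=\tfrac12(HW_0'+W_0'H)+\sum_{j\ge1}\tr_2W_j'.
\]
Then $R(W)=0$. Substituting $A=H+B$ in the definition of $\chi$ gives
\[
\chi(W')-\Lambda(W')=\max_{B\in\cH_n}\tr\big(2BR(W')+B^2W_0'\big),
\]
and the right side lies between $0$ and $\|R(W')\|_2^2/a_n$. Along the curves in
the proof of Lemma \ref{min} it is $O(\tau^2)$, so the first derivative of
$\Lambda$ vanishes. Thus $L_jH$ commutes with $W_j$ for $j\ge1$, and $H^2$ commutes
with $W_0$. Since $H\ge0$, it follows that $H$ commutes with $W_0$ and that
$\sigma=H\rho$.

Suppose $(Y_j)$ is a nonzero element of the kernel of (\ref{inj}). The map
$Y\mapsto\frac12(HY+YH)$ is a bijection of $\cT_0$, because it multiplies
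$e_qe_p^\dagger$ by $(\eta_p+\eta_q)/2>0$. Let $\widetilde Y_0$ be the preimage of
$Y_0$, and take the curve $W(\tau)$ associated with
$(\widetilde Y_0,Y_1,Y_2,\dots)$. By (\ref{first}), $R(W(\tau))=O(\tau^2)$. The
functions $x^2$ and $2x$ are strictly increasing on $[0,\infty)$. So
(\ref{second}) gives $\chi(W(\tau))=\chi(W)-\kappa\tau^2+O(\tau^3)$ with $\kappa>0$,
a contradiction.
\qed

\noindent
{\bf Proof of Theorems \ref{add} and \ref{mult}.}
Let $W$ minimize $\|M(\cdot)\|_2$ for Theorem \ref{add}, and let it minimize
$\chi$ for Theorem \ref{mult}, assuming for now that $a_n>0$ in the latter case.
By unitary invariance we may take $W_0=-\rho_1$. Put
$\sigma_*=\sum_{j\ge1}\tr_2W_j\in\cR$. Lemma \ref{min} or Lemma \ref{chi} gives a
transversal pair $(W,H)$, where $H$ commutes with $\rho_1$ and
\[
\sigma_*=\rho_1+H\qquad\hbox{or}\qquad\sigma_*=H\rho_1,
\]
respectively. After a unitary similarity fixing $\rho_1$, we have
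$\sigma_*=\diag(d)$, with $d$ descending on each set of indices where $a$ is
constant. The minimized quantity is $\sum_i(d_i-a_i)^2$ or $\sum_id_i^2/a_i$. If
$a_i>a_j$ and $d_i<d_j$, exchanging $d_i$ and $d_j$ would decrease it. So $d$ is
descending and $d\in\Delta$. We show below that $d$ is the output of the
algorithm.

Let $\sigma=\sum_{j\ge1}\tr_2W_j'\in\cR$ and $W_0'=-\rho_1$. By Lemma
\ref{meet}(a), there is $H'$ with $(W',H')\in\cZ$. Let $P_s$ and $P_s'$ be the
projections onto $F_s(H)$ and $F_s(H')$; they have the same rank. Lemma
\ref{meet}(b), applied to the indicator function of $[s,\infty)$, gives
\begin{equation}\label{key}
\tr P_s'\sigma\ge\tr P_s\sigma_*,\qquad\tr P_s'\rho_1\le\tr P_s\rho_1
\qquad(s\in\R).
\end{equation}

\noindent
{\bf The majorization in Theorem \ref{add}.}
Write $A_+$ for the positive part of $A$. By (\ref{key}), for all real $s$,
\begin{equation}\label{hingeA}
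\tr(\sigma_*-\rho_1-sI)_+=\tr P_s(\sigma_*-\rho_1-sI)
\le\tr P_s'(\sigma-\rho_1-sI)\le\tr(\sigma-\rho_1-sI)_+.
\end{equation}
As the traces agree, this says that
$\lambda(\sigma_*-\rho_1)\prec\lambda(\sigma-\rho_1)$. Changing signs gives the
first relation of the theorem. The second follows from
\[
\lambda(\rho_1-\sigma)\prec a+\lambda(-\sigma)\prec a+\lambda(-\sigma^\sharp)
=\lambda(\rho_1-\sigma^\sharp).
\]

\noindent
{\bf The channel in Theorem \ref{mult}.}
Let $E_i$ and $E_i'$ be the eigenprojections of $H$ and $H'$ for their distinct
eigenvalues $\eta_i$. Define probability vectors by
\[
p_i=\tr E_i\rho_1>0,\qquad q_i=\tr E_i\sigma_*=\eta_ip_i,\qquad
p_i'=\tr E_i'\rho_1,\qquad q_i'=\tr E_i'\sigma.
\]
By (\ref{key}), for all $s\ge0$,
\begin{equation}\label{hingeB}
\sum_i(q_i-sp_i)_+=\tr P_s(\sigma_*-s\rho_1)\le\tr P_s'(\sigma-s\rho_1)
\le\sum_i(q_i'-sp_i')_+.
\end{equation}
By Blackwell's theorem on pairs of distributions \cite{Bl}, the inequalities
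between the outer terms imply that there is a column stochastic matrix $T$ with
$Tp'=p$ and $Tq'=q$. The channel
\[
\Gamma(A)=\sum_{i,j}T_{ij}\,\tr(E_j'A)\,\frac{E_i\rho_1}{p_i}
\]
then sends $\rho_1$ to $\sum_iE_i\rho_1=\rho_1$, and sends $\sigma$ to
$\sum_i\eta_iE_i\rho_1=\sigma_*$.

\medskip\noindent
{\bf The algorithm.}
Let $v=(1,\dots,1)$ or $v=a$, according to the theorem. Let $t_1<\dots<t_r$ be the
distinct values of $(d_i-a_i)/v_i$. Put $K_0=\emptyset$ and
$K_l=\{i:d_i\le a_i+t_lv_i\}$. Fix $1\le l<r$ and $t\in(t_l,t_{l+1})$. Take
$\sigma=\diag(x)$ with $x\in\Delta$, and apply (\ref{hingeA}) with $s=t$, or the
first inequality of (\ref{hingeB}) with $s=1+t>0$. In both cases,
\[
\sum_i(d_i-a_i-tv_i)_+\le\sum_i(x_i-a_i-tv_i)_+.
\]
For $x\in\Delta$ near $d$, the right side equals a constant minus $x(K_l)$. So $d$
is a local maximizer of $x(K_l)$ on $\Delta$. As $\Delta$ is convex,
$h(K_l)=d(K_l)$. This also holds trivially for $l=0$ and $l=r$.

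If $K\supsetneq K_{l-1}$, then $h(K)\ge d(K)$ gives
\[
h(K)-h(K_{l-1})\ \ge\ d(K\setminus K_{l-1})\ \ge\
a(K\setminus K_{l-1})+t_l\,v(K\setminus K_{l-1}).
\]
Both inequalities are equalities for $K=K_l$, and the second is strict unless
$K\subseteq K_l$. Hence the $l$th pass through Step 1 selects $K_l$ and $t_l$, and
the output is $d$.

\medskip\noindent
{\bf Singular targets in Theorem \ref{mult}.}
Suppose the outputs for $(1-\varepsilon)\rho_1+\varepsilon I_n/n$ converge to $d$
along a sequence $\varepsilon\downarrow0$. Then $d\in\Delta$, since $\Delta$ is
closed. For fixed $\sigma\in\cR$, the channels constructed above have a convergent
subsequence. Its limit fixes $\rho_1$ and sends $\sigma$ to $\diag(d)$.
\qed

\section{Concluding remarks and further research}

For a fixed finite environment, and for a fixed number of unitaries, we have
described the attainable states by Horn's inequalities. We have found a closest
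state for all Schur-convex functions of the difference, and one for all
functions satisfying the data processing inequality. Farthest states were given
for the first class, and for the fidelity and the relative entropy.

It is not necessary to list the Horn tuples. The hive model \cite{KT} describes
the cone of Lemma \ref{horn} for two summands by $O(n^2)$ linear inequalities in
$O(n^2)$ variables. Introducing the spectra of partial sums as further variables
describes $\Delta$ with $O(k^2n^2)$ or $O(mn^2)$ variables and inequalities. By
Section 5, the output of the algorithm is the unique minimizer of
$\sum_i(x_i-a_i)^2/v_i$ on $\Delta$. So it is the solution of one convex quadratic
program of this size.

Three questions remain. First, our proofs do not give a formula for the unitary
in condition 5 of Theorem \ref{noisy} in terms of those in condition 2, and an
explicit conversion would be useful. Second, one may ask which transitions are
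possible when an environment in a state $\beta\ne I_k/k$ must keep its reduced
state. Third, Example \ref{three} shows that unital channels with a bounded
number of Kraus operators behave differently from $\cS_m$, and we do not know the
solution of Problem \ref{prob} for that set.

\end{document}
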